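# Robust Agents Learn Causal Models of Continuous Environments Without Mixtures of Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard proofs that an agent robust to distribution shifts has learned a causal model use a known utility to read each probability off the critical weight of a mixture of interventions. We show that neither ingredient is needed in single-decision tasks whose chance variables have atomless distributions and whose policy inputs can be masked. If the decision is binary and every variable can sway it, the optimal decisions under deterministic step interventions determine those under all their mixtures. For any finite set of decisions, under explicit domain dependence, relevance and non-separability conditions, they determine the parents and the mechanism of every chance variable that is not a child of the decision. The children of the decision and their parents are assumed known. Mechanisms are nonparametric and the utility is unknown. For binary decisions we also allow small atoms and regret. Along a causal chain whose atoms are small relative to its causal effects, the error in a mechanism at a fixed distance from the utility is linear in the regret, plus a term exponentially small in the length of the chain.

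## 1 IDENTIFICATION FROM DETERMINISTIC SHIFTS

### 1.1 Setup and Assumptions

We ask whether an agent that adapts only to deterministic changes of its environment must know the environment's causal model. Richens and Everitt [14] recover almost every finite unmediated model from an agent that is optimal under all mixtures of local interventions. The analysis of LearnCID [7] treats mediated tasks; see also Ceriscioli and Mohan [5]. The extraction procedure in [7, 14] mixes two interventions, finds the weight $q_{crit}$ at which the optimal decision changes, and converts it into a probability using the known utility. Thus the numerical scale is supplied by the experimenter. Other extraction theorems vary the agent's goal or task [6, 12, 13].

Mixtures appear indispensable in this argument. A finite model has finitely many local interventions, and generically each has a unique optimal decision [7, Lemma 1]. All nearby models then prescribe the same decisions.

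We show that the environment's own noise can replace the experimenter's mixtures, even though its law is unknown. This section treats continuous variables. Section 2 shows what fails for coarse variables. Section 3 shows that a long chain of sufficiently fine finite variables does exponentially better than a single one.

The distinction parallels that between the subjective probability of Anscombe and Aumann [1], which uses external lotteries, and that of Savage [15], which does not. For one chance variable in an unmediated task, our identification result is essentially the uniqueness of atomless subjective probability; compare Marinacci [11]. Lemma 1 adapts the purification of mixed strategies [2, 8]. The additional difficulty here is that many unknown mechanisms interact through an unknown graph.

**Definition 1 (Causal influence diagram, cf. [9]).** A *CID* $M=(G,P,U)$ has a directed acyclic graph $G$ on a finite set $C$ of chance nodes, a decision node $D$ with finitely many values, and a utility node. Each $X\in C$ takes values in a Borel set $\mathrm{Im}(X)\subseteq\mathbb R$. Its *mechanism* is a Markov kernel $P_X(\cdot\mid pa_X)$. The utility $U$ is a real measurable function of its parents.

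We draw an edge into a chance node only if its mechanism depends on that parent. We write $Ch_D$ for the chance children of $D$, and $c$ for an instantiation of $C$. As in the proof of Theorem 1 in [7], we mask the inputs of the policy. Hence $D$ has no parents and a deterministic policy is a decision.

**Definition 2 (Step intervention).** A *local intervention* [14] is a family $\sigma=(f_X)_{X\in C}$ of measurable maps $f_X:\mathrm{Im}(X)\to\mathrm{Im}(X)$. Each variable is drawn from its mechanism, and its value $x$ is replaced by $f_X(x)$ before its children see it. A *step intervention* is a local intervention in which each $f_X$ is constant on each piece of a finite partition into intervals. Single points count as intervals.

Constant maps are hard interventions. On finite state spaces, every local intervention is a step intervention. A *mixture* selects one of finitely many interventions at random.

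Let $V_d(\sigma)=\mathbb E[U\mid do(D=d);\sigma]$, and define the *advantage* $\Delta_{de}=V_d-V_e$. Put $g_{de}=U(d,\cdot)-U(e,\cdot)$. For a binary decision we write $\Delta=\Delta_{10}$ and $g=g_{10}$.

**Definition 3 (Oracle).** A *$\delta$-optimal oracle* assigns to each step intervention $\sigma$ a decision $d$ with $V_d(\sigma)\ge\max_eV_e(\sigma)-\delta$. Two CIDs *share an oracle* if one such map is $0$-optimal for both.

Throughout, $M$ is the true model and $M'$ is a competing explanation of the same behavior. Primes denote quantities of $M'$. Each result below states which of the following assumptions it uses.

**Assumption 1.** Every distribution $P_X(\cdot\mid pa_X)$ of $M$ is atomless.

This holds whenever the mechanisms have densities. No continuity in the parents is required.

**Assumption 2 (Domain dependence).** No decision is optimal in $M$ under all step interventions.

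Otherwise a constant oracle is optimal. Assumption 9 of [7] implies this condition.

**Assumption 3 (Relevance).** Let $d\ne e$ and $X\in C$, and set the other chance non-descendants of $X$ to any values. Then there are step maps on the chance descendants of $X$ under which $\Delta_{de}$ depends on the value to which $X$ is set.

This takes the place of faithfulness. It excludes variables that reach the utility only through the agent's observations, which we do not treat.

**Assumption 4 (Non-separability).** For $d\ne e$, there is no partition of $C$ into nonempty sets $S,T$ such that $\Delta_{de}(\sigma)=h_1(\sigma_S)h_2(\sigma_T)$ for all step interventions.

A variable that only rescales the advantage need never affect the decision. Corollary 3 gives simple sufficient conditions for Assumptions 3 and 4.

**Assumption 5.** $M'$ has the same nodes and state spaces as $M$, and no $\Delta'_{de}$ with $d\ne e$ vanishes on all step interventions.

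Some such condition is needed, since every oracle is optimal for a constant utility. The competitor may have atoms, a different graph and a different utility.

**Assumption 6.** $M$ and $M'$ have the same set $Ch_D$, and each node of $Ch_D$ has the same parents in both.

This is part of Assumption 4 of [7]. We neither assume nor recover the mechanisms of these nodes. In an unmediated task, $Ch_D$ is empty.

### 1.2 Proof

A *frame* specifies, for each $X$, a finite partition $\mathcal A_X$ of its state space into intervals, called *cells*, and a finite set $\mathcal T_X$ of target values. A *channel* $K=(K_X)_{X\in C}$ gives a distribution $K_X(\cdot\mid a)$ on $\mathcal T_X$ for each cell $a$. It represents the mixture in which all cells choose their targets independently. Its value is

$$
V_d(K)=\sum_{c\in\prod_X\mathcal T_X}U(d,c)\prod_{X\in C}\ \sum_{a\in\mathcal A_X}P_X(a\mid c,d)\,K_X(c_X\mid a). \tag{1}
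$$

Any finite collection of step interventions can be represented as channels in one frame.

Dropping one coordinate from each distribution identifies the channels with a convex body $\mathcal K$ in a Euclidean space. Then $V_d$ is a polynomial of total degree at most one in the coordinates of each $K_X$. We say that a polynomial *involves* $X$ if it depends on those coordinates. Degrees add under multiplication, so at most one factor of a nonzero advantage can involve a given $X$.

**Lemma 1.** *Suppose that $M$ satisfies Assumption 1 and shares an oracle with $M'$. If $d$ is the unique optimal decision of $M$ at a channel $K$, then $d$ is optimal for $M'$ at $K$.*

*Proof.* For each $X$, the measure
$$
m_X=\sum_{e}\ \sum_{c\in\prod_Y\mathcal T_Y}|U(e,c)|\,P_X(\cdot\mid c,e)
$$
is finite and atomless. Split the cells into finitely many intervals of $m_X$-mass at most $\varepsilon$. Give each interval an independent target, drawn from the distribution that $K_X$ assigns to its original cell. This defines a random step intervention $\sigma$. By (1),
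$$
\mathbb E V_e(\sigma)=V_e(K),\qquad \mathbb E V'_e(\sigma)=V'_e(K).
$$

Changing the target of one interval $a$ of $X$ changes $V_e(\sigma)$ by at most $m_X(a)$. By the Efron–Stein inequality [4], the variance of a function of independent variables is at most the sum of the squares of such bounds. Hence
$$
\operatorname{Var}V_e(\sigma)\le\varepsilon\sum_Xm_X(\mathbb R).
$$

As $\varepsilon\to0$, the decision $d$ is therefore uniquely optimal for $M$ at $\sigma$ with probability tending to one. On that event the oracle returns $d$, so $\Delta'_{de}(\sigma)\ge0$ for every $e$. The quantities $\Delta'_{de}(\sigma)$ are uniformly bounded, because the target sets are fixed and finite. Taking expectations and letting $\varepsilon\to0$ gives $\Delta'_{de}(K)\ge0$. □

**Lemma 2.** *Under the hypotheses of Lemma 1, fix a frame on which the polynomials $V_d$ are pairwise distinct. Suppose that two channels differ only at $X$ and have different unique optimal decisions in $M$. Then, for some $d\ne e$, the polynomials $\Delta_{de}$ and $\Delta'_{de}$ have a common irreducible factor that involves $X$.*

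*Proof.* Let $R_d$ be the closure of the set of channels at which $d$ is uniquely optimal for $M$. These sets cover $\mathcal K$, because ties lie in the zero sets of nonzero polynomials. By Lemma 1 and continuity, both $\Delta_{de}$ and $\Delta'_{de}$ vanish on $R_d\cap R_e$.

Move the two given channels slightly toward a common interior point, and consider the segment between them. Every sufficiently small translate of this segment lies in $\mathcal K$ and has different unique optimal decisions at its ends. Being connected, it meets some $R_d\cap R_e$ with $d\ne e$.

Choose linear coordinates $(t,\xi)$ such that $\xi$ is constant along the segment. The $\xi$-projections of the finitely many compact sets $R_d\cap R_e$ cover an open set, so one of them has nonempty interior. Fix that pair $d,e$.

Suppose that $\Delta_{de}$ and $\Delta'_{de}$ have no common factor of positive degree in $t$. By Gauss's lemma they are coprime in $\mathbb R(\xi)[t]$. Clearing denominators in Bézout's identity gives polynomials with
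$$
p\,\Delta_{de}+p'\Delta'_{de}=w(\xi),\qquad w\ne0.
$$
Then $w$ vanishes on the projection of $R_d\cap R_e$, which is impossible. So there is a common irreducible factor that depends on $t$. It involves $X$, because only $K_X$ varies along the segment. □

Call $X$ *pivotal* if two step interventions that differ only at $X$ have different unique optimal decisions in $M$. Lemma 1 handles independent randomization. The next theorem also covers mixtures that correlate the interventions on different variables.

**Theorem 1.** *Let $D$ be binary, let Assumptions 1 and 5 hold, and let every chance variable be pivotal. If $M$ and $M'$ share an oracle, then there is $\lambda>0$ such that*
$$
\Delta'(\sigma)=\lambda\Delta(\sigma)\quad\text{for every step intervention }\sigma.
$$
*In particular, $M$ and $M'$ have the same optimal decisions under every mixture of step interventions.*

*Proof.* Take any frame containing witnesses that all variables are pivotal. By Lemma 2, each $X$ is involved in a common irreducible factor of $\Delta$ and $\Delta'$. Let $h$ be the product of these factors, taking proportional ones only once. It divides both advantages and involves every variable. Both quotients are therefore constant, so $\Delta'=\lambda\Delta$ on this frame.

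Fix a witness with $\Delta>0$. Evaluating there shows that $\lambda$ does not depend on the frame and that $\lambda\ge0$. Every step intervention belongs to such a frame, and Assumption 5 excludes $\lambda=0$. Expected utility is linear in the weights of a mixture, which gives the last statement. □

Theorem 1 permits arbitrary mediation and needs no knowledge of $Ch_D$. Under its hypotheses, whatever can be identified from these mixtures can be identified without them. We now recover the model itself.

**Theorem 2.** *Let Assumptions 1–6 hold, with any finite number of decisions. If $M$ and $M'$ share an oracle, then every $X\in C\setminus Ch_D$ has the same parents in both models, and*
$$
P'_X(\cdot\mid pa_X)=P_X(\cdot\mid pa_X)\quad\text{for every }pa_X.
$$
*If $D$ is binary, then also $g'=\lambda g$ for some $\lambda>0$.*

*Proof.* We first show that, for some $d\ne e$,
$$
\Delta'_{de}=\lambda\Delta_{de}\quad\text{on all step interventions, with }\lambda\ne0. \tag{2}
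$$
By Assumption 3, no $\Delta_{de}$ with $d\ne e$ vanishes identically. By Assumption 5, it suffices to find a proportional pair. Suppose there is none, and choose one frame containing:

- for each pair $d\ne e$, two interventions on which $\Delta_{de}$ and $\Delta'_{de}$ are linearly independent;
- for each decision, an intervention under which it is not optimal in $M$;
- for each pair and each partition $S,T$, four interventions giving a nonzero $2\times2$ minor of the matrix $\Delta_{de}(\sigma_S,\sigma_T)$.

The last two collections exist by Assumptions 2 and 4.

On this frame at least two of the regions $R_d$ are nonempty. Choose two channels with different unique optimal decisions. Perturb them so that every hybrid, taking some $K_X$ from the first and the rest from the second, also has a unique optimal decision. Changing one variable at a time then produces the hypothesis of Lemma 2.

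Let $h$ be the resulting common factor of some $\Delta_{de}$ and $\Delta'_{de}$. If $h$ involved only a proper subset $S$ of $C$, the quotient $\Delta_{de}/h$ would involve only variables outside $S$. This contradicts the nonzero minor. So $h$ involves every variable, and both advantages are scalar multiples of $h$. This contradicts their linear independence and proves (2).

We now show that every chance node has the same parents in both models, by induction in reverse topological order of $M$. For nodes of $Ch_D$ this is Assumption 6. Let $X\notin Ch_D$. By the induction hypothesis, its chance descendants in $M$ are also descendants in $M'$. Thus, in both models, its parents lie among its non-descendants in $M$.

Set those non-descendants to any instantiation $z$. Assumption 3 gives maps on the descendants and values $x^0,x^1$ such that setting $X$ to these values yields different advantages $\Delta^0,\Delta^1$. For an interval $B$, intervene instead by sending $X$ to $x^1$ on $B$ and to $x^0$ elsewhere. Call the resulting advantage $\Delta^B$. All parents of $X$ are fixed, so
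$$
P_X(B\mid z)=\frac{\Delta^B-\Delta^0}{\Delta^1-\Delta^0}.
$$
The same formula holds in $M'$, and (2) makes the two ratios equal. Intervals determine a Borel measure, so the mechanisms agree for every $z$. They therefore depend on the same parents, which completes the induction.

For binary $D$, Assumption 2 gives an intervention with $\Delta>0$, so $\lambda>0$. Applying (2) to hard interventions on all variables gives $g'=\lambda g$. □

The hypotheses do not exclude an unspecified null set of models. They can be checked directly.

**Corollary 3.** *Suppose that every chance node is an ancestor of $U$. For all $d\ne e$, suppose that $g_{de}$ is nonconstant in each chance parent of $U$, whatever the values of the others. Suppose also that it does not factor as a product over a partition of those parents into two nonempty sets. Then Assumptions 3 and 4 hold in each of the following cases.*

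1. *$Ch_D=\emptyset$, and every mechanism is nonconstant in each parent, whatever the values of the others.*
2. *The mechanisms are linear Gaussian, with nonzero edge coefficients and positive variances, and $D$ affects only their intercepts.*

*Hence Theorem 2 applies to these models whenever Assumptions 1, 2, 5 and 6 hold.*

*Proof.* Fix $d\ne e$, a node $X$ and values for its non-descendants. Take a shortest path $X=X_r\to\dots\to X_1\to U$, and fix all remaining variables off the path. There are no other edges among the nodes of the path.

Choose $x_1^0,x_1^1$ at which $g_{de}$ differs. Let $u_d$ be the corresponding difference of $U(d,\cdot)$, so that $u_d\ne u_e$. For $j<r$, choose $x_{j+1}^0,x_{j+1}^1$ that give different laws to $X_j$. Let $\nu_{j,d}\ne0$ be the difference of these laws under decision $d$.

For $j<r$, send $X_j$ to $x_j^1$ on an interval $B_j$ and to $x_j^0$ elsewhere. Switching $X$ from $x_r^0$ to $x_r^1$ then changes $\Delta_{de}$ by
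$$
u_d\prod_{j<r}\nu_{j,d}(B_j)-u_e\prod_{j<r}\nu_{j,e}(B_j).
$$
If $\nu_{j,d}=\nu_{j,e}$ for all $j$, this is nonzero for suitable intervals. Otherwise we are in case 2, and some $\nu_{j,d}$ is a nontrivial translate of $\nu_{j,e}$. These two measures are linearly independent, because Gaussians of equal variance and distinct means are. Since $u_d,u_e$ are not both zero, the expression again cannot vanish identically. This proves Assumption 3.

Suppose that $\Delta_{de}=h_1(\sigma_S)h_2(\sigma_T)$. Hard interventions show that all chance parents of $U$ lie in one part, say $T$. Set $T$ to values with $g_{de}\ne0$. The advantage is then a nonzero constant, so $h_1$ is constant. This contradicts Assumption 3 for a node of $S$. □

**Remark 1 (Hidden confounders).** If the utilities are bounded, Theorem 1 remains true when either model has additional variables that are never intervened on. Formula (1) gains an integral over those variables and keeps its degrees. In Lemma 1, the measure $m_X$ gains the same integral and remains finite and atomless. The proofs are otherwise unchanged.

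**Remark 2 (Smooth shifts).** Theorems 1 and 2 use the oracle only through one implication: a decision uniquely optimal for $M$ at a step intervention is optimal for $M'$ there. Suppose that the state spaces are intervals and the utilities are bounded on compact sets. Then an oracle shared on smooth maps with values in compact subintervals gives the same implication. To see this, smooth each step map on punctured neighborhoods of its jumps, staying within the convex hull of its range. The probability that any variable falls in these neighborhoods tends to zero as they shrink, so the values converge in both models.

## 2 NON-IDENTIFIABILITY WITH COARSE VARIABLES OR SEPARABLE UTILITIES

We now show that Assumptions 1 and 4 cannot be dropped, even when the utility is known. For a signed measure $\rho$, write $\|\rho\|=\sup_B|\rho(B)|$. Thus $\|P-P'\|$ is the total variation distance.

**Theorem 4.** *Let $D$ be binary and keep the utility fixed. In each case below, the models described share an oracle.*

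1. *$Ch_D=\emptyset$, a variable $Y$ is binary, and $U=\mathbf 1[D=Y]$. For any $\lambda\in(0,1]$, every entry $p=P_Y(1\mid pa_Y)$ is replaced by $\frac12+\lambda(p-\frac12)$. The rest of the diagram is arbitrary.*
2. *There is one chance variable, with an odd number $m$ of states and no parents, and $g$ takes values in $\{-1,1\}$. Its law is any distribution at distance less than $1/(2m)$ from the uniform one.*
3. *There are $n$ chance variables with $m$ states each, and one row of one conditional probability table moves along a segment. The row is restricted to a suitable subsegment of relative length at least $1/(m^{mn}+1)$.*
4. *There are two parentless atomless variables, and $g=a(x_1)b(x_2)$. Here $a$ has range $\{-1,1\}$, and $b$ is positive and nonconstant. The law of the second variable is arbitrary.*

*Proof.* (1) We have $\Delta=2P(Y=1;\sigma)-1$. The replacement leaves this unchanged if $f_Y$ is constant, and multiplies it by $\lambda$ if $f_Y$ is a bijection.

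(2) Under the uniform law, every advantage is an odd multiple of $1/m$. The permitted change of law alters it by less than $1/m$.

(3) Each of the $m^{mn}$ advantages is affine along the segment, so it changes sign at most once. Take a longest subsegment with no sign change in its interior.

(4) The advantage is the product of the expectations of $a$ and $b$, and the second factor is positive. □

The models in part 4 satisfy Assumptions 1–3. Part 1 shows that one binary variable can leave a constant error, however large the environment is. Part 2 shows that an isolated variable can leave an error comparable to its largest atom.

## 3 DEPTH IN FINITE ENVIRONMENTS

One might expect the size of the atoms to limit identification in general. We show that it does not, once they are below a fixed threshold and the variable has a long chain of causes. The error then decreases exponentially with the length of the chain, even if the number of states per variable and the utility stay fixed. By Theorem 4(3), faster than exponential decay is impossible in general.

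The idea is to cancel the error made in rounding one random map by adjusting the distribution of that variable's parent. The parent's rounding error is passed upstream in turn. This resembles the use of later periods to replace public randomization in repeated games [10]. Here the adjustments must also average out exactly in a competitor whose graph and mechanisms are unknown.

Throughout this section $D$ is binary, and Assumptions 1–6 are not imposed.

**Definition 4 (Chain).** Let $\alpha\ge0$ and $\beta,\kappa\in(0,1]$. An *$(\alpha,\beta,\kappa)$-chain of length $L$* consists of chance nodes $X_1,\dots,X_L\notin Ch_D$, two marked values $x_j^0,x_j^1$ for each, and fixed values for all other chance variables. At those fixed values, the following must hold.

1. The edges among these nodes and $U$ are exactly $X_L\to\dots\to X_1\to U$.
2. We have $g(x_1^1)\in[\beta,1]$ and $g(x_1^0)\in[-1,-\beta]$.
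3. For $j<L$, the laws $P_j^0,P_j^1$ of $X_j$ given the two marked values of $X_{j+1}$ satisfy $\|P_j^1-P_j^0\|>\kappa$.
4. Neither these laws nor the law $P_L$ of $X_L$ have an atom of mass greater than $\alpha$.

An instantiation is *marked* if it has the fixed values off the chain and marked values on it.

The first lemma performs one rounding step. It uses the standard observation that a vertex of a cube cut by few equations has few fractional coordinates; see Beck and Fiala [3]. We write $\rho(\phi)$ for the integral of a function $\phi$.

**Lemma 3.** *Let $0<\gamma\le1/4$. Let $P^0,P^1$ be distributions on a finite set $\Omega$, with all point masses at most $\alpha\le2^{-16}\gamma^2\kappa$. Suppose that $\nu=P^1-P^0$ has $\|\nu\|\ge\kappa>0$. Fix $q\in[3/8,5/8]$ and put $\mu_t=P^0+(q+t)\nu$. Let $\phi:\Omega\to[\gamma,1-\gamma]$ satisfy $|\nu(\phi)|\le\gamma\|\nu\|/128$.*

*Then there is a finitely supported random pair $(A,t)$, with $A\subseteq\Omega$, that always satisfies*
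$$
|t|\le\tfrac18,\qquad|\nu(A)|\le\tfrac12,\qquad\mu_t(A)=\mu_0(\phi), \tag{3}
$$
*and for which*
$$
\mathbb E\,\mathbf 1_A=\phi,\qquad\mathbb E\,t=0,\qquad\mathbb E[t\,\mathbf 1_A]=0. \tag{4}
$$

*Proof.* We must show that zero lies in the convex hull of the compact set of vectors $(\mathbf 1_A-\phi,\ t(\mathbf 1_A-\phi),\ t)$ satisfying (3). By the separation theorem, it suffices to do the following. Given signed measures $u,v$ on $\Omega$ and $w\in\mathbb R$, find a pair satisfying (3) for which
$$
F:=(u+tv)(\mathbf 1_A-\phi)+tw\ge0.
$$

*Normalization.* Define
$$
\rho_t=u+tv-\big(u(\Omega)+tv(\Omega)\big)\mu_t.
$$
This measure has total mass zero. It is quadratic in $t$, and its $t^2$ coefficient is $-v(\Omega)\nu$. Under (3) we have $\mu_t(\mathbf 1_A-\phi)=-t\nu(\phi)$, so
$$
F=\rho_t(\mathbf 1_A-\phi)+tw'-t^2v(\Omega)\nu(\phi),\qquad w'=w-u(\Omega)\nu(\phi). \tag{5}
$$

Choose $I=[0,1/8]$ or $I=[-1/8,0]$ so that $tw'\ge0$ on $I$, and put $N=\max_{t\in I}\|\rho_t\|$. A real quadratic bounded by $N$ on an interval of length $\ell$ has derivative bounded by $8N/\ell$ there, by Markov's inequality. Its $t^2$ coefficient is bounded by $8N/\ell^2$, by taking a second difference. Applying these facts to each $\rho_t(B)$ gives, for $s,t\in I$,
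$$
\|\rho_t-\rho_s\|\le64N|t-s|,\qquad t^2|v(\Omega)|\,\|\nu\|\le8N. \tag{6}
$$
Hence there is $t_0\in I$, at distance at least $1/128$ from both ends, with $\|\rho_{t_0}\|\ge N/2$.

*A fractional solution.* Choose sets with $\rho_{t_0}(B_1)=\|\rho_{t_0}\|$ and $\nu(B_2)=\|\nu\|$. Put $\psi_i=\mathbf 1_{B_i}-\mu_{t_0}(B_i)$. Replace $\psi_2$ by its negative if necessary, so that $\rho_{t_0}(\psi_2)\ge0$. Consider the two functions
$$
\chi=\phi-t_0\nu(\phi)+\frac\gamma4(\psi_1+\epsilon\psi_2),\qquad\epsilon\in\{0,1\}.
$$
Both take values in $[0,1]$ and satisfy
$$
\mu_{t_0}(\chi)=\mu_0(\phi),\qquad\rho_{t_0}(\chi-\phi)\ge\gamma N/8,\qquad|\nu(\chi)|\le1/4.
$$
Their values of $\nu(\chi)$ differ by $\gamma\|\nu\|/4$. Keep one with $|\nu(\chi)|\ge\gamma\kappa/8$.

*Rounding.* Maximize $\rho_{t_0}$ over the functions in $[0,1]^\Omega$ that have the same $P^0$- and $P^1$-integrals as $\chi$. A maximizing vertex has at most two fractional coordinates. Round each in the direction that does not decrease $\rho_{t_0}$. The resulting set $A$ satisfies
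$$
\rho_{t_0}(\mathbf 1_A-\phi)\ge\frac{\gamma N}8,\qquad|\mu_{t_0}(A)-\mu_0(\phi)|\le2\alpha,\qquad|\nu(A)-\nu(\chi)|\le2\alpha.
$$
In particular, $\gamma\kappa/16\le|\nu(A)|\le1/2$. The solution $t$ of $\mu_t(A)=\mu_0(\phi)$ obeys
$$
|t-t_0|\le\frac{32\alpha}{\gamma\kappa}\le2^{-11}\gamma.
$$
Thus $t\in I$ and (3) holds. A measure $\rho$ of total mass zero has $|\rho(\mathbf 1_A-\phi)|\le2\|\rho\|$. So (5) and (6) give
$$
F\ \ge\ \frac{\gamma N}8-2\cdot64N\cdot2^{-11}\gamma-8N\cdot\frac\gamma{128}=0.\qquad\square
$$

Now consider a chain, and put $\nu_j=P_j^1-P_j^0$. Suppose that each state space is divided into finitely many cells of mass at most $\alpha$ under the relevant laws, and that $\|\nu_j\|\ge\kappa$ on unions of cells.

A function $\phi_j$ from cells to $[0,1]$ defines a channel on $X_j$: it sends cell $a$ to $x_j^1$ with probability $\phi_j(a)$, and to $x_j^0$ otherwise. Under $\phi=(\phi_1,\dots,\phi_L)$, let $q_j$ be the probability in $M$ that $X_j$ is sent to $x_j^1$. Then
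$$
q_L=P_L(\phi_L),\qquad q_j=P_j^0(\phi_j)+q_{j+1}\nu_j(\phi_j). \tag{7}
$$

**Lemma 4.** *In this setting, let $0<\gamma\le1/4$ and $\alpha\le2^{-16}\gamma^2\kappa$. Suppose that $\phi_1$ takes values in $[\gamma,1-\gamma]$, that $\phi_2,\dots,\phi_L$ take values in $[3/8,5/8]$, and that $|\nu_j(\phi_j)|\le\gamma\|\nu_j\|/128$ for $j<L$.*

*Then there is a random step intervention $\sigma=(\mathbf 1_{A_1},\dots,\mathbf 1_{A_L})$ such that:*

1. *always $|q_1(\sigma)-q_1(\phi)|\le\alpha2^{1-L}$;*
2. *$\mathbb E\,\Phi(\sigma)=\Phi(\phi)$ for every function $\Phi$ that is affine in each of its $L$ arguments.*

*Proof.* We use induction on $L$. For $L=1$, write $\phi_1$ as an average of vertices of the polytope of $[0,1]$-valued functions with the same $P_L$-integral. Each vertex has at most one fractional coordinate. Draw a vertex, and round that coordinate at random without changing its mean. The error is at most $\alpha$.

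For $L>1$, draw $(A_1,t)$ from Lemma 3, applied to $\phi_1$ with $q=q_2(\phi)\in[3/8,5/8]$. The sequence $(\phi_2+t,\phi_3,\dots,\phi_L)$ satisfies the hypotheses for length $L-1$. Indeed, $\phi_2+t$ takes values in $[1/4,3/4]$, and $\nu_2$ has total mass zero. Given $(A_1,t)$, draw $A_2,\dots,A_L$ for this sequence by induction.

Then $q_2(\sigma)=q_2(\phi)+t+\varepsilon$ with $|\varepsilon|\le\alpha2^{2-L}$. By (3) and (7),
$$
q_1(\sigma)=\mu_t(A_1)+\varepsilon\nu_1(A_1)=q_1(\phi)+\varepsilon\nu_1(A_1).
$$
Since $|\nu_1(A_1)|\le1/2$, this proves the first claim.

For the second, induction gives
$$
\mathbb E[\Phi(\sigma)\mid A_1,t]=\Phi(\mathbf 1_{A_1},\phi_2+t,\phi_3,\dots)=\Phi(\mathbf 1_{A_1},\phi_2,\phi_3,\dots)+t\,\Psi(\mathbf 1_{A_1}),
$$
where $\Psi$ is affine. By (4), the expectation is $\Phi(\phi)$. □

The first conclusion concerns the true model. The second applies to the advantage of every competitor, by (1).

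**Theorem 5.** *Let $D$ be binary, and let $M$ contain an $(\alpha,\beta,\kappa)$-chain of length $L$ with $\alpha<2^{-20}\beta^2\kappa$. Let $M'$ be a CID on the same variables in which every node has at most $k$ parents and no $X_j$ is a child of $D$. Suppose that $0<\beta'\le|g'|\le1$ on marked instantiations.*

*If some oracle is $\delta$-optimal for both models, then for every $r\le L$ and every marked $c$,*
$$
\big\|P'_{X_r}(\cdot\mid c)-P_{X_r}(\cdot\mid c)\big\|\le\Gamma\,\big(\delta+\alpha2^{-L}\big).
$$
*The constant $\Gamma$ depends only on $r,k,\beta,\beta',\kappa$. In particular, it does not depend on $L$, on the state spaces, or on the number of variables.*

*Proof.* We use induction on $r$. Constants in $O(\cdot)$ depend only on the five listed parameters.

Fix $\bar\alpha$ with $\alpha<\bar\alpha<2^{-20}\beta^2\kappa$, and put
$$
\gamma=\beta/4,\qquad\zeta=\delta/\beta+\bar\alpha2^{2-L}.
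$$
It suffices to bound the distance by $O(\zeta)$ and then let $\bar\alpha\downarrow\alpha$. Distances are at most one, so we may assume that $\zeta$ is below any chosen positive constant depending on the five parameters.

Let $B_r$ be any finite union of intervals. For $j<r$, choose a finite union of intervals $B_j$ with $\nu_j(B_j)\ge\kappa$. Choose cells of mass at most $\bar\alpha$, fine enough that these sets are unions of cells and every $\nu_j$ has norm at least $\kappa$ on unions of cells.

In $M$, the advantage is $\Delta=s(q_1-\theta)$, where
$$
s=g(x_1^1)-g(x_1^0)\ge2\beta,\qquad\theta=-g(x_1^0)/s\in[2\gamma,1-2\gamma].
$$
Consider the channels
$$
\phi_1=\theta+y_1+z_1\mathbf 1_{B_1},\qquad
\phi_j=\tfrac12+y_j+z_j\mathbf 1_{B_j}\ \ (2\le j\le r),\qquad
\phi_j=\tfrac12+y_j\ \ (j>r).
$$
Then $Q:=q_1-\theta=y_1+H$, where $H$ is a polynomial that does not contain $y_1$.

*Step 1: the competitor is nearly indifferent where $Q=0$.* Let all variables other than $y_1$ lie in $[-\gamma/128,\gamma/128]$. Then $|H|\le\gamma/128$. For $\zeta\le\gamma/4$, Lemma 4 applies, with $\bar\alpha$ in place of $\alpha$, at $y_1=-H\pm\zeta$.

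At $y_1=-H+\zeta$, every step intervention supplied by the lemma has
$$
\Delta\ge s(\zeta-\bar\alpha2^{1-L})>\delta.
$$
The oracle returns $1$ there, so $\Delta'\ge-\delta$. Averaging gives $\Delta'(\phi)\ge-\delta$. In the same way, $\Delta'(\phi)\le\delta$ at $y_1=-H-\zeta$.

The derivative of $\Delta'$ in $y_1$ is a difference of two averages of $g'$ over marked instantiations, so its absolute value is at most two. Therefore the polynomial $R=\Delta'|_{y_1=-H}$ satisfies $|R|\le\delta+2\zeta$ on the box.

For $j>r$, the channel on $X_j$ ignores its input. So $y_j$ can occur in $R$ only if $j=r+1$, or if $X_j$ is a parent in $M'$ of one of $U,X_1,\dots,X_r$. Thus $R$ has at most $2r+1+k(r+1)$ variables, and degree at most two in each. By equivalence of norms on this finite-dimensional space, its coefficients are $O(\zeta)$.

Now substitute $y_j=\pm1/2$ for $j>r$, so that these variables are set to their values in $c$. The coefficients of $R$ remain $O(\zeta)$. We keep the notation $Q,H,\Delta'$ after this substitution.

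*Step 2: the advantages are nearly proportional.* Let $\mathcal V$ be the space of polynomials of total degree at most one in each pair $(y_j,z_j)$, $j\le r$. Both $Q$ and $\Delta'$ belong to it. By (7), the coefficient of $z_1\cdots z_{r-1}y_r$ in $Q$ is
$$
b=\prod_{j<r}\nu_j(B_j)\ge\kappa^{r-1}.
$$
Hence $Q$ has degree exactly one in every pair.

A polynomial vanishes under the substitution $y_1=-H$ exactly when it is divisible by $Q$. Within $\mathcal V$, these are the scalar multiples of $Q$. So the substitution is injective on the subspace $\mathcal V_0$ in which the monomial $y_1$ has coefficient zero.

This linear map depends continuously on the numbers
$$
P_j^0(B_j)\in[0,1],\quad\nu_j(B_j)\in[\kappa,1]\quad(j<r),\qquad p:=P_{X_r}(B_r\mid c)\in[0,1],
$$
and it is injective on this whole compact parameter set. Its least singular value is therefore bounded below in terms of $r$ and $\kappa$. Let $\lambda$ be the coefficient of the monomial $y_1$ in $\Delta'$. Then $\Delta'-\lambda Q$ lies in $\mathcal V_0$ and is mapped to $R$. Hence
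$$
\text{every coefficient of }\Delta'-\lambda Q\text{ is }O(\zeta). \tag{8}
$$
At the hard intervention $c$ we have $|\Delta'|\ge\beta'$ and $|Q|\le1$. So $|\lambda|\ge\beta'/2$ when $\zeta$ is small.

*Step 3: reading off the mechanism.* For $j<r$, the induction hypothesis puts the competitor's laws of $X_j$ within $O(\zeta)$ of $P_j^0$ and $P_j^1$ at the corresponding marked instantiations. For small $\zeta$ they differ, so $M'$ contains the edge $X_{j+1}\to X_j$. By acyclicity, none of $X_1,\dots,X_{r-1}$ is a parent of $X_r$ in $M'$. For $r=1$ this is vacuous.

All parents of $X_r$ in $M'$ are therefore fixed. Put $p'=P'_{X_r}(B_r\mid c)$. Then $\Delta'$ depends on $(y_r,z_r)$ only through $y_r+p'z_r$. Its coefficients of $z_1\cdots z_{r-1}y_r$ and $z_1\cdots z_r$ are thus $b'$ and $p'b'$ for some $b'$. The corresponding coefficients of $Q$ are $b$ and $pb$. By (8),
$$
|\lambda b|\,|p-p'|\le|\lambda bp-b'p'|+p'|b'-\lambda b|=O(\zeta).
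$$
Since $|\lambda b|\ge\beta'\kappa^{r-1}/2$, we get $|p-p'|=O(\zeta)$, uniformly in $B_r$. Finite unions of intervals approximate every Borel set under both laws, which proves the bound. □

With $\alpha=0$, Theorem 5 gives an error linear in the regret for atomless chains. With $\delta=0$ and unbounded depth, it gives exact identification on a fixed finite state space.

**Corollary 6.** *Let $T$ be a transition matrix on a finite set. Let $g$ take both signs, with $0<\beta\le|g|\le1$. Suppose that two rows of $T$ are more than $2\kappa$ apart in total variation, and that every entry is less than $2^{-20}\beta^2\kappa$. Let $M_n$ consist of $n$ successive states of this Markov chain and a binary decision whose utility difference is $g$ of the last state.*

*Define $M'_n$ in the same way from any transition matrix $T'$ and any nowhere-zero $g'$. If $M_n$ and $M'_n$ share an oracle for every $n$, then $T'=T$.*

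*Proof.* Rescale $g'$ so that $|g'|\le1$, and fix a state $x$. By the triangle inequality, some row $y$ of $T$ is more than $\kappa$ away from row $x$. Fix the initial state by a hard intervention. At the last node, mark two states where $g$ has opposite signs. At all remaining nodes, mark $x$ and $y$.

This is a chain of length $n-1$. Theorem 5 with $r=1$ and $\delta=0$ shows that row $x$ of $T'$ is within $O(2^{-n})$ of row $x$ of $T$. Let $n\to\infty$. □

The threshold $2^{-20}$ has not been optimized, and as stated it requires more than a million states per variable. Theorem 4(1) shows that some restriction on the atoms is necessary. All results here concern what the agent's decisions determine; we do not give a query-efficient extraction algorithm.
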